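# The Possible Capacity Curves for Linear Separability Under Label Noise, Logistic Signal, and Translation

Claude

*Autonomous unpublished manuscript*

***Abstract*—Let $n$ labeled patterns be drawn independently in $d$-space, from a density that may depend on $d$. The capacity, when it exists, is the limiting value of $n/d$ at which the probability of linear separability drops from one to zero. We determine exactly which functions occur as the capacity when labels are reversed at random, when the signal strength of a logistic model is varied, and when one class is translated. Label noise can raise the capacity, by a factor of $4/3$ and no more. A stronger logistic signal can lower it, by any factor less than two. Translation never lowers it for equiprobable classes, as Bruckstein and Cover showed, but it can for every other prior. The densities that realize these curves are specially constructed and highly anisotropic.**

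***Index Terms*—Capacity, label noise, linear separability, logistic regression, monotonicity.**

## I. Introduction

Let $(X_i,\theta_i)$, $i=1,\dots,n$, be independent and identically distributed, where $\theta_i=\pm1$ and $X_i$ has a density in $R^d$. The sample is linearly separable if some vector $v$ and constant $T$ satisfy

$$\theta_i(v\cdot X_i+T)>0,\qquad i=1,\dots,n. \tag{1}$$

Write $P(n,d)$ for the probability of this event. Bruckstein and Cover [1] proved that it cannot decrease when two equiprobable classes of the same shape are moved apart. They also conjectured that identical densities minimize it. The conjecture follows from a later result.

*Theorem 1 ([2]–[4]):* For every such law,

$$P(n,d)\ge \frac1{2^{n-1}}\sum_{i=0}^{d}\binom{n-1}{i}, \tag{2}$$

with equality when the labels are fair and independent of the patterns.

Indeed, Wagner and Welzl [4] show that the right side bounds from below the probability that the convex hull of $n$ independent vectors with a common density in $R^{d+1}$ misses the origin. Equality holds for even densities [3]. One applies this to the vectors $\theta_i(X_i,1)$, multiplied by independent factors uniform on $[1,2]$.

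These results suggest that more informative labels should always be easier to separate. The explicit thresholds known for biased labels [5], Gaussian logistic models [6], and translated Gaussian classes [7] behave in the expected way. Finite-sample bounds are known for Gaussian patterns [8], and for general laws in terms of halfspace depth [9]. We determine how much of the suggestion holds for arbitrary densities in high dimension.

*Definition:* A sequence of laws, one for each $d$, has *capacity* $\kappa\in[0,\infty]$ if $P(\lfloor\alpha d\rfloor,d)$ tends to one for every $\alpha<\kappa$ and to zero for every $\alpha>\kappa$. We call $\alpha$ the *load*. If the laws depend on a parameter and have a capacity at each of its values, the resulting function is their *capacity curve*.

First reverse each label independently with probability $\epsilon$.

*Theorem 2:* A function $\kappa(\epsilon)$ on $[0,1/2]$ is the capacity curve of some sequence of laws under label noise if and only if

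$$2\le\kappa(\epsilon)\le\frac1{2\epsilon(1-\epsilon)}, \tag{3}$$

$(1-\epsilon)\kappa(\epsilon)$ is nonincreasing on $[0,1/2]$, and $\epsilon\kappa(\epsilon)$ is nondecreasing on $(0,1/2]$. The classes may be taken equiprobable. The same conditions on $(0,1/2]$ characterize the capacity curves of two identical densities with priors $1-\epsilon$ and $\epsilon$.

Noise at rate $\epsilon$ therefore multiplies the capacity by at most

$$\min\left\{\frac1{1-\epsilon},\ \frac1{4\epsilon(1-\epsilon)}\right\}\le\frac43. \tag{4}$$

Twice the left side is itself an admissible curve, so the bound is attained at all $\epsilon$ simultaneously. For the corresponding densities, $2.6d$ patterns are almost never separable with their true labels. They are almost always separable after a random quarter of the labels is reversed.

Next consider the logistic model $\Pr\{\theta=1\mid X\}=\Lambda(\beta\,w\cdot X)$, where $\Lambda(s)=1/(1+e^{-s})$ and $w$ is a unit vector. For $x\ge1$ put

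$$\rho(x)=\sup_{s\ge0}\frac{\Lambda(xs)}{\Lambda(s)}.$$

This function is submultiplicative and increases from one toward two.

*Theorem 3:* A function $\kappa(\beta)$ on $(0,\infty)$ is the capacity curve of the logistic model for some sequence of pattern densities if and only if $\kappa\ge2$ and

$$\kappa(\beta)\le\rho(\beta'/\beta)\,\kappa(\beta')\qquad\text{for }\beta<\beta'. \tag{5}$$

The densities may be taken even.

For example, $\kappa(\beta)=2\rho(\max\{1,1/\beta\})$ falls from four to two as the signal grows. Separability precludes the existence of the maximum likelihood estimate [10]. We shall see that, at any fixed load $\alpha>2$, its existence can alternate any finite number of times as $\beta$ increases.

Finally, let class $+1$ have prior $1-\epsilon$ and density $f(x-tw)$, and let class $-1$ have prior $\epsilon$ and density $f(x)$.

*Theorem 4:* Fix $0<\epsilon\le1/2$. A function $\kappa(t)$ on $[0,\infty)$ is the capacity curve under translation for some sequence of densities if and only if $\kappa\ge2$, $\kappa(0)\le1/[2\epsilon(1-\epsilon)]$, and

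$$\kappa(t)\le\max\{\kappa(t_1),\kappa(t_2)\}\qquad\text{for }t_1<t<t_2. \tag{6}$$

For $\epsilon=1/2$ these are exactly the nondecreasing functions with $\kappa(0)=2$. For every other prior, translation can lower the capacity from $1/[2\epsilon(1-\epsilon)]$ to two.

The necessity of these conditions follows fairly directly from known results. The main work is to show that there are no further restrictions.

## II. Proof of Necessity

The bound $\kappa\ge2$ follows from (2). The upper bounds come from a statement about fixed points. It is a consequence of McMullen's upper bound theorem [11]: no $d$-polytope with at most $m$ vertices has more faces of a given dimension than the convex hull of $m$ points on the moment curve $(s,s^2,\dots,s^d)$. See [12] for related identities and extremal questions.

*Geometric Theorem:* Fix $n$ labeled points in general position in $R^d$, and reverse each label independently with probability $\epsilon\le1/2$. The probability of separability is at most the probability that $n$ tosses of a coin with bias $\epsilon$ change outcome at most $d$ times.

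*Proof:* Put $z_i=\theta_i(x_i,1)$ and $V=(v,T)$. Generate the noise by placing each index in a set $S$ with probability $1-2\epsilon$, and giving fair signs to the other indices. If $S$ is empty, the conditional probability of separability is the right side of (2) for every configuration [2].

Suppose $S$ is nonempty and $i\notin S$. Let $K$ be the set of $V$ satisfying the strict inequalities of $S$ and, for each remaining $j\ne i$, a strict inequality, the equation $V\cdot z_j=0$, or no condition. If $K$ is nonempty, it is convex and relatively open in a subspace defined by at most $d$ of these equations. By general position, $V\cdot z_i$ is not identically zero there. Hence

$$1\{K\text{ meets }V\cdot z_i>0\}+1\{K\text{ meets }V\cdot z_i<0\}=1\{K\ne\emptyset\}+1\{K\text{ meets }V\cdot z_i=0\}.$$

Each fair sign can thus be replaced in turn by a fair choice between an equation and no condition. The system becomes

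$$V\cdot z_i>0\quad(i\in S),\qquad V\cdot z_i=0\quad(i\in E), \tag{7}$$

where $E$ is a uniform subset of the complement of $S$.

Condition on $A=S\cup E$ and on $|E|<|A|$. Then $E$ is uniform among the subsets of $A$ of that size. If $|A|\le d+1$, the system is always solvable. Otherwise, suppose it is solvable for some $E$. Then $|E|\le d$, and a perturbation of the solution is positive on all of $A$. The $z_i$, $i\in A$, therefore generate a cone over a simplicial $d$-polytope, and (7) is solvable exactly when $E$ is the vertex set of a face.

By McMullen's theorem, every conditional probability is maximized by points on the moment curve, all labeled $+1$. A labeling of those points is separable exactly when it changes sign at most $d$ times. ∎

The number of changes is $2\epsilon(1-\epsilon)n+o(n)$ in probability. This gives the upper bound in (3) and the bound on $\kappa(0)$ in Theorem 4.

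*Lemma 1:* Suppose two sequences of laws satisfy $\mu'\le c\mu$ as measures. If $\alpha>c\alpha'$, then

$$P_\mu(\lfloor\alpha d\rfloor,d)\le P_{\mu'}(\lfloor\alpha'd\rfloor,d)+o(1).$$

*Proof:* Keep each member of a sample from $\mu$ with probability $c^{-1}d\mu'/d\mu$. The survivors are a sample from $\mu'$, of size at least $\alpha'd$ with probability tending to one. A subset of a separable sample is separable. ∎

Thus $\kappa(\mu)\le c\,\kappa(\mu')$. For noise rates $\epsilon>0$ and $\epsilon'$ we may take

$$c=\max\{(1-\epsilon')/(1-\epsilon),\ \epsilon'/\epsilon\},$$

which gives both monotonicity conditions in Theorem 2. For signal strengths $\beta<\beta'$ we may take $c=\rho(\beta'/\beta)$, which gives (5). Finally, the translations at which two given convex hulls intersect form an interval, which gives (6).

## III. Chains and Bundles

Almost all patterns in our constructions belong to a *chain*. The chain separates as well as the moment curve does, but it fails at every load above two if a few designated weights are forced to vanish. The remaining patterns, mostly arranged in *bundles*, decide whether those weights must vanish. Propagation from a small seed is familiar from spatial coupling [13], and a bundle is a geometric form of the tribes function [14].

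We consider finitely many experiments at a time, each with a fixed load. "With high probability" refers to $d\to\infty$. Constants denoted by $C$ or $C_j$ may depend on $d$. We repeatedly use the following fact. If, for fixed $d$, a property holds whenever a parameter is below a positive random cutoff, then a deterministic value of the parameter can be chosen at a cost of $1/d$ in probability.

Following [10], a sample *overlaps* if (1), with $\ge$ in place of $>$, forces $(v,T)=0$. Both separability and overlap persist under small perturbations of the patterns. We may therefore construct singular laws and add a small Gaussian vector at the end to obtain densities.

Put $D=\lfloor\ln^2d\rfloor$ and $k=\lfloor\sqrt d\rfloor$. Split the weight vector as

$$v=(r,p_1,\dots,p_M,u).$$

Here $r=v\cdot w$ is the first coordinate, each $p_j\in R^D$ is the coefficient vector of a polynomial of degree less than $D$, and $u\in R^q$. We write $p=(p_1,\dots,p_M)$ and $p_1=(y_1,\dots,y_D)$. The constructions need $O(D^5k)$ coordinates in $u$. Fewer than $D$ unused coordinates are added so that $d=1+MD+q$. Thus $M\sim d/D$ and $q\le M$ for large $d$. All norms are $\ell_1$ norms. A pattern is specified by giving its inner product with $v$.

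Each pattern receives a kind and a sign $\sigma$. The kind is *chain* with probability $1-o(1)$, and $\Pr\{\sigma=-1\}$ tends to a limit $\epsilon$ depending on the experiment. Independently of these, it receives independent marks: $J$ uniform on $\{1,\dots,M\}$, $U$ uniform on $[0,1]$, and $G$ standard Gaussian in $R^{D+1}$. With $p_{M+1}=0$ and $z\in R^M$, define

$$B(p,z)=p_J(U)+\zeta\,G\cdot(p_{J+1},z_J). \tag{8}$$

We shall substitute $z=\zeta'u$, padded with zeros.

*Lemma 2:* There are $\zeta>0$ and $C$, depending on $d$, such that the following hold with high probability in each experiment.

a) If $2\alpha\epsilon(1-\epsilon)<1$, some $p$ satisfies $\sigma p_J(U)>0$ for all sample patterns and $\sigma B(p,0)>0$ for all chain patterns in the sample.

b) If $\alpha>2$, then for all $p,z$ and $h\ge0$, the inequalities $\sigma B(p,z)\ge-h$ for all chain patterns in the sample imply

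$$|p|+|z|\le C(|p_1|+h).$$

*Proof:* The number of patterns with $J=j$ is binomial with mean $(1+o(1))\alpha D$. Their signs, ordered by $U$, are independent and identically distributed.

In case a), the Chernoff and bounded-differences inequalities show that these signs change at most $D-1$ times, except with probability $e^{-\Omega(D)}$. Since $Me^{-\Omega(D)}\to0$, this holds for all $j$ with high probability. Choose each $p_j$ with the required signs, and then choose $\zeta$ small.

In case b), for some fixed $\delta>0$, each $j$ receives at least $(2+\delta)(D+1)$ chain patterns with high probability. Their vectors $\sigma G$ are independent standard Gaussians. By Wendel's formula [3], their convex hull contains the origin in its interior, except with probability $e^{-\Omega(D)}$. So with high probability there is a random $c>0$ such that, for every $j$ and $x\in R^{D+1}$, some chain pattern with $J=j$ has $\sigma G\cdot x\le-c|x|$. The assumed inequalities then give

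$$\zeta c\,(|p_{j+1}|+|z_j|)\le|p_j|+h.$$

Iterating gives the conclusion with a finite random constant, which we replace by a deterministic one. ∎

A *bundle of level $\lambda$* consists of $k$ further kinds of pattern, called *cells*, each drawn with probability $(\ln k)/(\lambda d)$. If its patterns have a given sign with probability $\pi$, we call $\alpha\pi$ the *intensity* of that sign.

*Lemma 3:* Consider $O(D^5)$ bundles whose levels and intensities come from a fixed finite set. With high probability, in every bundle, a sign whose intensity exceeds the level appears in every cell, and a sign whose intensity is below the level is absent from some cell.

*Proof:* A sign of intensity $a$ is absent from a given cell with probability $k^{-a/\lambda+o(1)}$. If $a>\lambda$, use the union bound. If $a<\lambda$, the number of such cells in a bundle has mean $k^{1-a/\lambda+o(1)}$. Absences from distinct cells are negatively correlated, so the variance is at most the mean. Chebyshev's inequality and a union bound over the bundles finish the proof. ∎

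Each cell will have a *value* $\xi$, which is a linear form in $(p_1,u)$. Let $L$ be the sum of the values in a bundle. An assignment of values is *consistent* if $\sigma\xi\ge0$ for every sample pattern in its cells. By assigning all of $L$ to one suitable cell, we obtain the following rules on the event of Lemma 3.

- The sum $L=0$ is always attainable consistently.
- If the minus intensity is below the level, every $L\ge0$ is attainable.
- If both intensities are below the level, every real $L$ is attainable.

## IV. Proof of Theorems 2 and 3

An experiment $e$ now consists of a load $\alpha_e>0$ and a continuous function $g_e:R\to(0,1]$ with $g_e\ge1/2$ on $[0,\infty)$. Draw $Z$ from a density common to all experiments, and let $\sigma=1$ with probability $g_e(w\cdot Z)$. The labeled pattern is $(\omega Z,\omega\sigma)$, where $\omega$ is an independent fair sign. If all $g_e<1$, we may take $\omega\equiv1$ instead. Put

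$$a_e(s)=\alpha_eg_e(s),\qquad b_e(s)=\alpha_e(1-g_e(s)).$$

*Lemma 4:* Let $\mathcal S\ne\emptyset$ and $\mathcal N$ be finite sets of experiments such that:

1. $\alpha_{e'}>2$ for all $e'\in\mathcal N$;
2. for some $s_0$, we have $2\alpha_eg_e(s_0)(1-g_e(s_0))<1$ for all $e\in\mathcal S$;
3. for each $e\in\mathcal S$ and $e'\in\mathcal N$, some $s\ge0$ has $a_e(s)<a_{e'}(s)$ or $b_e(s)<b_{e'}(s)$.

Then there are densities for which, with high probability, the sample is separable in each experiment of $\mathcal S$ and overlaps in each experiment of $\mathcal N$.

*Proof:* For each pair $(e,e')$, fix a site $s$ as in condition 3 and a level $\lambda$ strictly between the two intensities compared there. Call the pair an $a$-pair or a $b$-pair accordingly. For each $i\le D$, give the pair two bundles with this site and level, and denote their sums by $L_{iee'}$ and $L'_{iee'}$.

Let $p_1$ and the cell values range over the linear space defined by

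$$L_{iee'}+L'_{iee'}=0\quad\text{for all }i\text{ and all }a\text{-pairs},\tag{9}$$

$$y_i=\sum_{e\in\mathcal S}(L_{iee'}-L'_{iee'})\quad\text{for all }i\text{ and }e'.\tag{10}$$

This space projects onto all values of $p_1$, so it has coordinates $(p_1,u)$. Add two more kinds of pattern, called *anchors*, each of probability $d^{-1/2}$. Define

$$v\cdot Z=\begin{cases}s_0r+B(p,\zeta'u)&\text{for a chain pattern},\\ sr+\xi+\eta\,p_J(U)&\text{for a cell with site }s\text{ and value }\xi,\\ \pm r+\eta\,p_J(U)&\text{for the two anchors}.\end{cases}\tag{11}$$

The coordinate $w\cdot Z$ is the coefficient of $r$. The signs are therefore independent of the marks and do not depend on $\zeta,\eta,\zeta'$. Choose $\zeta$ by Lemma 2. We choose $\eta$ next and $\zeta'$ last.

*Overlap.* In experiment $e'\in\mathcal N$, suppose $\sigma(v\cdot Z+\omega T)\ge0$ throughout the sample, and put $h=\eta|p|$. With high probability each anchor occurs with $\sigma=1$ and both values of $\omega$, or, if $\omega\equiv1$, with both values of $\sigma$. In either case $|r|+|T|\le h$. Hence $\sigma\xi\ge-C_1h$ for cell patterns and $\sigma B\ge-C_1h$ for chain patterns.

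For an $a$-pair $(e,e')$, every cell contains a plus sign. Both sums are then at least $-kC_1h$, so by (9) both have modulus at most $kC_1h$. For a $b$-pair, $a_{e'}(s)\ge b_{e'}(s)>\lambda$, so every cell contains both signs and the same bound holds. Now (10) gives $|p_1|\le C_2h$, and Lemma 2b) gives

$$|p|+\zeta'|u|\le C_3\,\eta\,|p|,$$

where $C_3$ does not depend on $\eta$ or $\zeta'$. Fix $0<\eta<1/C_3$. For every $\zeta'>0$ it follows that $p=0$ and $u=0$, and then $r=T=0$.

*Separability.* In experiment $e\in\mathcal S$, take $r=T=0$ and take $p$ from Lemma 2a). Give the value zero to all cells belonging to other members of $\mathcal S$. For an $a$-pair $(e,e')$ both intensities are below the level, so we may consistently set $L_{iee'}=-L'_{iee'}=y_i/2$. For a $b$-pair the minus intensity is below the level, so we may set

$$L_{iee'}=\max\{y_i,0\},\qquad L'_{iee'}=\max\{-y_i,0\}.$$

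These choices satisfy (9) and (10). By (11), every sample pattern has $\sigma\,v\cdot Z>0$ when $\zeta'=0$, and hence when $\zeta'$ is small. Fix such a $\zeta'>0$.

Finally, add a small Gaussian vector to $Z$. Since the $g_e$ are continuous, the signs before and after this step can be coupled to agree with high probability. ∎

Now let $\kappa$ satisfy the conditions of Theorem 2 or 3. It has at most countably many discontinuities, because $\epsilon\kappa(\epsilon)$, respectively $\beta\kappa(\beta)$, is monotone. For the latter we use $\rho(x)\le x$, which follows from the concavity of $\Lambda$ on $[0,\infty)$.

Choose a countable dense set of parameters containing the discontinuities and any endpoints. Consider all experiments with these parameters and rational loads. Assign those with $\alpha<\kappa$ to $\mathcal S$, and those with $\alpha>\kappa$ to $\mathcal N$. Every finite subfamily satisfies condition 1. We check the other two conditions.

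For Theorem 2, take $g_e\equiv1-\epsilon$. Condition 2 follows from (3). Let $\alpha<\kappa(\epsilon)$ and $\alpha'>\kappa(\epsilon')$. The monotonicity conditions give $(1-\epsilon)\alpha<(1-\epsilon')\alpha'$ if $\epsilon\ge\epsilon'$, and $\epsilon\alpha<\epsilon'\alpha'$ if $\epsilon<\epsilon'$. This is condition 3. A fair $\omega$ gives equiprobable classes with true label $\omega$, observed through noise. When $\epsilon=0$ is omitted, the choice $\omega\equiv1$ gives identical densities with priors $1-\epsilon$ and $\epsilon$.

For Theorem 3, take $g_e(s)=\Lambda(\beta s)$ and $\omega$ fair. Since $\Lambda(-s)=1-\Lambda(s)$, this is a logistic model with an even pattern density. Condition 2 holds for large $s_0$. Let $\alpha<\kappa(\beta)$ and $\alpha'>\kappa(\beta')$. If $\beta\le\beta'$, then $\alpha<\rho(\beta'/\beta)\alpha'$, so $\alpha\Lambda(\beta s)<\alpha'\Lambda(\beta's)$ for some $s\ge0$. If $\beta>\beta'$, then $\alpha\Lambda(-\beta s)<\alpha'\Lambda(-\beta's)$ for large $s$.

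Apply Lemma 4 to the first $m$ experiments, and let $m$ increase sufficiently slowly with $d$. The resulting sequence has capacity $\kappa$ at every chosen parameter.

At any other parameter $\kappa$ is continuous, and we compare with nearby chosen parameters by Lemma 1, whose constant $c$ then tends to one. In the logistic case, separability is inherited from a slightly smaller $\beta$ and nonseparability from a slightly larger one. This proves Theorems 2 and 3.

Lemma 4 also applies to any partition of a finite set of signal strengths into nonempty sets $\mathcal S$ and $\mathcal N$, at one load $\alpha>2$. Since overlap implies that the maximum likelihood estimate exists [10], this gives the alternation described in the Introduction.

## V. Proof of Theorem 4

Let $\kappa$ satisfy the stated conditions. The signs are now the labels. A pattern is $Y+tw$ if $\theta=1$ and $Y$ if $\theta=-1$, where $Y$ is independent of $\theta$.

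Let $\mathcal N$ be a finite set of pairs $(\alpha',t')$ with $\alpha'>\kappa(t')$. Let $\mathcal S$ be a finite set of pairs $(\alpha,I)$, where $I=[t_1,t_2]$ is an interval, possibly a point, on which $\kappa>\alpha$. We shall obtain overlap for each member of $\mathcal N$, and separability throughout $I$ for each member of $\mathcal S$.

Call $(\alpha',t')$ *active* for $(\alpha,I)$ if $\alpha'\le\alpha$. In that case $t'\notin I$. Choose $\gamma>0$ so that $2\gamma$ is less than all the corresponding distances from $t'$ to $I$, and less than every positive left endpoint $t_1$. For each $(\alpha',t')$ choose a level

$$1<\lambda<(1-\epsilon)\alpha'$$

that exceeds $(1-\epsilon)\alpha$ for every load $\alpha<\alpha'$ occurring in $\mathcal S$.

For each $(\alpha',t')$ consider the $4D$ linear forms

$$\phi=(t'\pm\gamma)r\pm y_i,\qquad i=1,\dots,D.$$

For each form introduce a batch of $D^4$ new kinds of pattern, called *probes*, with $v\cdot Y=-\phi-L$. Add one more batch of $D^4$ probes with $v\cdot Y=L$. Here each probe has its own bundle of level $\lambda$, with sum $L$, and all cell values are separate coordinates of $u$.

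Each probe is drawn with probability $1/(D^3d)$. There are $O(D)$ batches, each of probability $D/d$, so with high probability both labels occur in every batch. The probability that any probe is drawn twice is $O(D^5/D^6)$, which tends to zero.

For the other patterns put

$$v\cdot Y=\begin{cases}H\,B(p,\zeta'u)&\text{for a chain pattern},\\ H(\xi+\eta\,p_J(U))&\text{for a cell with value }\xi.\end{cases}\tag{12}$$

We choose $\zeta$ by Lemma 2, and then $\eta,H,\zeta'$ in that order.

*Overlap.* In experiment $(\alpha',t')$, suppose the weak form of (1) holds, and put

$$h=\eta|p|+(t'|r|+|T|)/H.$$

Chain patterns satisfy $\theta B\ge-h$. Every cell belonging to $(\alpha',t')$ contains a plus sign, so its bundles have $L\ge-kh$. A plus probe in the batch of $\phi$ gives $\phi-t'r\le T+kh$. Therefore

$$\gamma|r|+|y_i|\le T+kh,\qquad i=1,\dots,D.$$

A minus probe in the additional batch gives $T\le kh$. Thus $|T|\le kh$ and $\gamma|r|+|y_i|\le2kh$. By Lemma 2b),

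$$|T|+|r|+|p|+\zeta'|u|\le C_4h, \tag{13}$$

and so $h\le C_5(\eta+1/H)h$. These constants do not depend on $\eta,H,\zeta'$. Fix $0<\eta<1/(2C_5)$. For all $H>2C_5$ and $\zeta'>0$ we get $h=0$, and (13) proves overlap.

*Separability.* Fix $(\alpha,I)\in\mathcal S$, and set $\zeta'=0$ for the moment. In an inactive bundle both intensities are below the level, so every sum is attainable consistently. By (6), the active $t'$ all lie on the same side of $I$.

*Case 1: $t_1>0$ and no active $t'$ lies to the right of $I$.* Let $t^*$ be the largest active $t'$, or zero if there is none. Take $p=0$ and $r=1$, and give all active cells the value zero. Choose the inactive sums consistently so that their probes have $v\cdot Y=0$.

All plus patterns now have $v\cdot Y\ge-t^*-\gamma$, and all minus patterns have $v\cdot Y\le\gamma$. Since $t^*+2\gamma<t_1$, we may choose

$$t^*+\gamma-t_1<T<-\gamma.$$

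This hyperplane separates for every $t\in I$, whatever the value of $H$.

*Case 2: $t_1=0$ or some active $t'$ lies to the right of $I$.* All active $t'$ now lie to the right. Moreover $\kappa(0)>\alpha$, either directly or by (6) applied to $0<t_1<t'$. Hence $2\alpha\epsilon(1-\epsilon)<1$, and we take $p$ from Lemma 2a). Also $\epsilon\alpha<1<\lambda$, so every bundle can consistently attain any $L\ge0$.

For $r<0$, each active form satisfies

$$t_2r-\phi\ge(t'-t_2-\gamma)|r|-|y_i|.$$

Choose $r<0$ so that all these quantities are positive. Then choose $T<0$ so that $t_2r+T>\phi$ for every active form. The same inequalities hold with any $t\in I$ in place of $t_2$.

Each probe occurs at most once, so we can choose its sum to suit its label.

- For an active probe $-\phi-L$, take $L=0$ if the label is plus, and $L$ large if it is minus.
- For an active probe $L$, take $L=0$ if the label is minus, and $L$ large if it is plus.
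- For an inactive probe, take $L$ of large modulus and the appropriate sign.
- For a probe that does not occur, take $L=0$.

All probes are then correctly classified throughout $I$. For every other sample pattern, $\theta\,v\cdot Y$ equals $H$ times a positive number. Since $r$ and $T$ do not depend on $H$, these patterns too are correctly classified throughout $I$ when $H$ is large.

Fix such an $H>2C_5$. In both cases one hyperplane separates strictly throughout a compact interval of translations. This persists when we take $\zeta'>0$ small and then add a small Gaussian vector to $Y$.

To finish, note that a function satisfying (6) is monotone on each of two complementary intervals. Choose a countable dense set containing zero and all its discontinuities. Enumerate the admissible pairs with rational loads and with $t',t_1,t_2$ in this set. Use the construction for the first $m$ pairs, letting $m$ increase slowly with $d$.

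If $\alpha<\kappa(t)$, then $t$ belongs to an enumerated interval with a load at least $\alpha$. The sample is therefore separable with high probability. If $\alpha>\kappa(t)$, there are enumerated translations $t'\le t\le t''$ with overlap at loads at most $\alpha$. The two convex hulls then meet at both $t'$ and $t''$ with high probability, and hence at $t$. This proves Theorem 4.

## VI. An Open Question on Separability

On the line, label noise cannot help two equiprobable classes. Formula (10) of [1] expresses $P(n,1)$ as $n2^{-n}$ times the expectation of

$$(1+\psi(X))^{n-1}+(1-\psi(X))^{n-1},$$

where $\psi$ is the difference of the class distribution functions. Noise multiplies $\psi$ by $1-2\epsilon$ and leaves the law of $X$ unchanged. The displayed expression is nondecreasing in $|\psi|$, so $P(n,1)$ is nonincreasing for $0\le\epsilon\le1/2$.

Our high-dimensional examples depend on small clusters at widely different scales, and we give no lower bound on their margins. They do not show how much regularity would restore monotonicity. In particular, suppose the overall pattern density is log-concave, while the labels depend on the patterns arbitrarily. Is $P(n,d)$ then nonincreasing in the noise rate on $[0,1/2]$, for every $n$ and $d$?
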